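# Equilibrium Computation of Generalized Nash Games: A Counterexample and a Short Corrected Convergence Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper re-examines the main theorem of Kim (arXiv:2106.00109), which asserts that a primal-dual method for generalized Nash equilibrium problems converges with finite length under the Kurdyka–Łojasiewicz (KŁ) property. Our aim was a simpler proof at full strength. No such proof exists, because **the theorem is false**. We first give a linear game that meets every hypothesis and on which the method passes all its acceptance tests but oscillates forever. A second example shows that the KŁ argument fails even when all multipliers vanish. We then prove two replacements under additional hypotheses: (i) for general games, limit points are equilibria if the multipliers are bounded and have square-summable increments; (ii) for strongly monotone games with shared convex constraints, the underlying iteration has finite length and converges linearly. The proofs are elementary and do not use the KŁ inequality.

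## 1 Introduction

We study the generalized Nash equilibrium problem (GNEP) with $N$ players. Given the rivals' strategies $x^{-\nu}$, player $\nu$ solves

$$
\min_{x^\nu\in\mathcal X_\nu}\ \theta_\nu(x^\nu,x^{-\nu})\quad\text{subject to}\quad g^\nu(x^\nu,x^{-\nu})\le 0. \tag{1}
$$

Here $g^\nu$ takes values in $\mathbb R^{m_\nu}$, and $\mathcal X_\nu\subseteq\mathbb R^{n_\nu}$ is a nonempty closed box, bounded or not. Put $X=\prod_\nu\mathcal X_\nu$.

**Definition 1.** A point $x\in X$ is a *generalized Nash equilibrium* if each block $x^\nu$ solves (1) given $x^{-\nu}$.

The setting of Kim [9] is as follows.

**Assumption 1.** The functions $\theta_\nu$ and $g^\nu_i$ are continuously differentiable, and convex in $x^\nu$.

**Assumption 2.** The maps $\nabla\theta_\nu$, $\nabla g^\nu$ and $g^\nu$ are Lipschitz on $X$, the last with constant $L_{g^\nu}$.

**Assumption 3.** Each $\theta_\nu$ is coercive on $X$, that is, its sublevel sets in $X$ are bounded.

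Assumption 2 implies the blockwise assumption stated in [9], and it is the form used in the proofs there.

### 1.1 Motivating Examples

The following games satisfy Assumptions 1–3. Their data and Lagrangians are semialgebraic $C^1$ functions, and every such function has the KŁ property [10].

**Example 1 (A shared requirement).** Let $N\ge1$ and $S(x)=x^1+\dots+x^N$, and set

$$\mathcal X_\nu=[0,\infty),\qquad \theta_\nu=S,\qquad g^\nu=1-S.$$

Coercivity holds because $S(x)\ge\|x\|$ on $X$. Every $x\in X$ with $S(x)=1$ is an equilibrium, with all multipliers equal to $1$.

**Example 2 (Inactive constraints).** Player 1 chooses $(a,r)$ and player 2 chooses $(b,s)$, each in $[-1,1]\times[0,1]$. Set

$$\theta_1=\tfrac13|r|^3+s+sab,\qquad \theta_2=\tfrac13|s|^3+r-rab,\qquad g^1=g^2\equiv-1.$$

Assumption 3 holds because $X$ is compact. Every point with $r=s=0$ is an equilibrium with zero multipliers.

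**Example 3 (Non-shared constraints).** Let $N=2$ and $\mathcal X_\nu=\mathbb R$, and set

$$\theta_\nu=\tfrac12\|x\|^2,\qquad g^\nu=x^\nu-2x^{-\nu}.$$

The origin is an equilibrium with zero multipliers.

### 1.2 Literature Review

The analysis in [9] adapts the KŁ descent framework of Bolte, Sabach and Teboulle [5]. We know of no earlier refutation of it. Our statements and numbering refer to the arXiv text.

As Section 3 shows, the method is the iteration of Arrow, Hurwicz and Uzawa [3] with an inner loop and an acceptance test added. That iteration is known to cycle. He, You and Yuan [6] showed that it can fail for arbitrarily small constant steps, and Example 1 is a game version of their one-variable linear program. The conserved quadratic form that we use appears in Bailey, Gidel and Piliouras [4, Lemma 7]. What we add is that the oscillation survives the hypotheses, the inner loop and the test of [9]. Example 2 is in the spirit of the spiralling descent trajectories discussed by Absil, Mahony and Andrews [1], but its data are semialgebraic.

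On the positive side, [6] proves convergence for saddle point problems with a strongly convex part. Linear rates were obtained by Alghunaim and Sayed [2] for linear equality constraints, and by Meng and Li [13] for an augmented Lagrangian variant with nonlinear inequalities. Shared constraints with common multipliers go back to Rosen [14], and Jordan, Lin and Zampetakis [8] give double-loop methods for monotone GNEPs. The closest result to our Theorem 4 is that of Li, Pavel, Antsaklis and Lin [11]. They prove semi-global convergence of a related fixed-step scheme, with multiplier consensus, for strongly monotone games.

The ingredients of Theorem 4 are classical: Uzawa's distance estimate [3] and Hoffman's bound [7], the latter used as in the error-bound method of Luo and Tseng [12].

### 1.3 Our Contributions

- We disprove the global convergence theorem [9, Theorem 5] and its subsequential version [9, Theorem 4] by an explicit orbit. We also show that no admissible choice of constant parameters restores convergence.
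- We exhibit an independent failure in the KŁ step, and show that the inner loop need not terminate.
- We prove a conditional subsequential theorem for the whole class of games in [9].
- We recover the full conclusion, with a linear rate, for strongly monotone games with shared constraints. This class is narrower than the one claimed in [9].

### 1.4 Notation and Outline of the Paper

*Notation.* Norms are Euclidean or the induced operator norms. We write $P_C$ and $\mathcal N_C$ for the projection onto a closed convex set $C$ and its normal cone, and $[\cdot]^+$ for the componentwise positive part. The columns of $\nabla g$ are the gradients of the components of $g$. Throughout, $d^k=x^{k+1}-x^k$.

*Outline.* Sections 2 and 3 recall the formulation, the algorithm and the claim. Section 4 states the results, and the Appendix proves them.

## 2 Proximal-Perturbed Lagrangian Formulation

Let $L^\nu(x,\lambda^\nu)=\theta_\nu(x)+(\lambda^\nu)^Tg^\nu(x)$ and $G^\nu(x,\lambda)=\nabla_{x^\nu}L^\nu(x,\lambda^\nu)$. For $\alpha_\nu,\beta_\nu>0$, the Lagrangian of [9] is

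$$
\mathcal L^\nu=L^\nu(x,\lambda^\nu)-(\lambda^\nu-\mu^\nu)^Tz^\nu+\frac{\alpha_\nu}2\|z^\nu\|^2-\frac{\beta_\nu}2\|\lambda^\nu-\mu^\nu\|^2. \tag{2}
$$

A point $(x,z,\lambda,\mu)$ is a *saddle point* if, for each $\nu$ and with the other variables fixed, $(x^\nu,z^\nu)$ minimizes $\mathcal L^\nu$ over $\mathcal X_\nu\times\mathbb R^{m_\nu}$ and $(\lambda^\nu,\mu^\nu)$ maximizes it over $\mathbb R_+^{m_\nu}\times\mathbb R^{m_\nu}$.

A pair $(x,\lambda)$ with $x\in X$ is a *KKT pair* if, for every $\nu$,

$$-G^\nu(x,\lambda)\in\mathcal N_{\mathcal X_\nu}(x^\nu),\qquad \lambda^\nu\ge0,\qquad g^\nu(x)\le0,\qquad(\lambda^\nu)^Tg^\nu(x)=0.$$

For any $\gamma_\nu,\beta_\nu>0$, this is equivalent to

$$
x^\nu=P_{\mathcal X_\nu}\big[x^\nu-G^\nu(x,\lambda)/\gamma_\nu\big],\qquad \lambda^\nu=\big[\lambda^\nu+g^\nu(x)/\beta_\nu\big]^+. \tag{3}
$$

**Lemma 1.** *If $(x,\lambda)$ is a KKT pair, then $(x,0,\lambda,\lambda)$ is a saddle point and $x$ is an equilibrium.*

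*Proof.* See Appendix A.1.

## 3 Algorithm

### 3.1 Description of the Algorithm

Fix positive parameters $\alpha_\nu,\beta_\nu,\gamma_\nu,\sigma_\nu,\varepsilon$. We take $\sigma_\nu\gamma_\nu<2$, so that the inner iteration is a contraction, as [9] requires.

**Algorithm 1** ([9]). Start from $x^0\in X$, any $z^0$, and $\lambda^0=\mu^0\ge0$. For $k=0,1,\dots$, perform the following steps.

*Step 1.* Define $T_k$ blockwise by

$$(T_ku)^\nu=P_{\mathcal X_\nu}\Big[u^\nu-\sigma_\nu\big(G^\nu(x^k,\lambda^k)+\gamma_\nu(u^\nu-x^{\nu,k})\big)\Big].$$

Let $x^{k+1}$ be the first $u$ among $T_kx^k,T_k^2x^k,\dots$ that satisfies $\|T_ku-u\|\le\varepsilon$ and the *descent test*

$$
\nabla_xL^\nu(x^k,\lambda^{\nu,k})^T(u-x^k)+\frac{\gamma_\nu}2\|u-x^k\|^2<0\qquad\text{for all }\nu. \tag{4}
$$

*Step 2.* Set $z^{\nu,k+1}=(\lambda^{\nu,k}-\mu^{\nu,k})/\alpha_\nu$.

*Step 3.* Set $\lambda^{\nu,k+1}=\mu^{\nu,k+1}=[\mu^{\nu,k}+g^\nu(x^{k+1})/\beta_\nu]^+$.

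The left side of (4) is the quadratic model of [9] minus the current value of $\mathcal L^\nu$. We call a run *infinite* if Step 1 terminates for every $k$.

Since $\mu^k=\lambda^k$ and $z^{k+1}=0$ for all $k$, it suffices to follow $(x^k,\lambda^k)$. If $\sigma_\nu=1/\gamma_\nu$, then $T_k$ is a constant map. The first inner iterate then has zero residual, and the algorithm becomes

$$
x^{\nu,k+1}=P_{\mathcal X_\nu}\big[x^{\nu,k}-G^\nu(x^k,\lambda^k)/\gamma_\nu\big],\qquad
\lambda^{\nu,k+1}=\big[\lambda^{\nu,k}+g^\nu(x^{k+1})/\beta_\nu\big]^+ \tag{5}
$$

for as long as (4) holds. If (4) fails, Step 1 never ends.

**Lemma 2.** *Under Assumption 1, suppose that an infinite run has $d^k\to0$ and $\lambda^{k+1}-\lambda^k\to0$. Then every limit point of $(x^k,\lambda^k)$ is a KKT pair.*

*Proof.* See Appendix A.2.

### 3.2 The Convergence Claim

Let $L_\nu$ be a Lipschitz constant of $\nabla_xL^\nu(\cdot,\lambda^{\nu,k})$ on $X$, valid for all $k$. In Examples 1–3 the constraints are affine, so $L_\nu$ does not depend on the multipliers. With its standing hypotheses included, the main theorem of [9] reads as follows.

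**Claim** ([9, Theorem 5]). *Suppose that Assumptions 1–3 hold, that a KKT pair exists, that all $\theta_\nu$ and $g_i^\nu$ have the KŁ property, and that*

$$\gamma_\nu\ge L_\nu+3L_{g^\nu}^2/\beta_\nu\qquad\text{for all }\nu. \tag{6}$$

*Then the sequence $w^k=(x^k,z^k,\lambda^k,\mu^k)$ of Algorithm 1 has finite length, $\sum_k\|w^{k+1}-w^k\|<\infty$, and converges to a saddle point.*

## 4 Convergence Analysis

The analysis has three steps.

1. We refute the Claim and locate the errors in its proof (Theorems 1 and 2, Proposition 1).
2. We derive two estimates for use under an additional assumption (Lemmas 3 and 4).
3. We prove corrected subsequential and global theorems (Theorems 3 and 4).

### 4.1 Failure of the Claim

In Example 1 we have $L_{g^\nu}=\sqrt N$. Since $\nabla_xL^\nu$ is constant in $x$, we may take $L_\nu=\frac12$. Thus $\beta_\nu=1$ and $\gamma_\nu=4N$ satisfy (6) strictly, and all hypotheses of the Claim hold.

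**Theorem 1 (The Claim is false).** *Consider Example 1.*

*(a) Let $N\ge1$, $\beta_\nu=1$, $\gamma_\nu=4N$ and $\sigma_\nu=1/(4N)$, with $\alpha_\nu$ and $\varepsilon$ arbitrary. Start from $x^{\nu,0}=9/(8N)$ and $z^0=\lambda^0=\mu^0=0$. Then the run is infinite and, with $\omega=\arccos\frac78$,*

$$
x^{\nu,k}=\frac1N\Big(1-\frac12\sin\big((k-\tfrac12)\omega\big)\Big),\qquad\lambda^{\nu,k}=1-\cos k\omega. \tag{7}
$$

*The sequence $x^k$ does not converge, and $w^k$ has a limit point that is not a saddle point.*

*(b) Let $N=1$. For all parameters satisfying (6) and every starting point, either Step 1 fails to terminate or the sequence $w^k$ fails to converge.*

*Proof.* See Appendix B.1.

**Remark 1.** Lemma 3 of [9] asserts that $\|\lambda^{\nu,k+1}-\lambda^{\nu,k}\|\le(L_{g^\nu}/\beta_\nu)\|d^k\|$. On the orbit (7) at $k=1$, this reads $\frac{11}{32}\le\frac7{32}$. The proof of that lemma uses the inequality

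$$(\lambda^{\nu,k}-\lambda^{\nu,k-1})^T(\lambda^{\nu,k}-\lambda^{\nu,k+1})\ge\|\lambda^{\nu,k+1}-\lambda^{\nu,k}\|^2,$$

which would forbid a scalar multiplier from rising twice in a row. In (7) the multipliers begin $0,\frac18,\frac{15}{32}$.

Adding the conclusion of that lemma as a hypothesis does not rescue the Claim.

**Theorem 2 (Failure with zero multipliers).** *In Example 2, let $\gamma_1=\gamma_2=\gamma\ge2$ be arbitrary and $\sigma_\nu=1/\gamma$. Start from $(a,r,b,s)=(\frac12,1,0,1)$ with zero multipliers. Then the run is infinite, the multipliers remain zero, and the limit points of $x^k$ form a circle of positive radius.*

*Proof.* See Appendix B.2.

**Remark 2.** The KŁ inequality bounds the *full* gradient from below. The proof in [9] applies it to a vector that omits the derivatives with respect to $x^{-\nu}$. Along the run of Theorem 2, each player's own gradient tends to zero, while $\partial\theta_1/\partial s=1+ab\ge\frac34$.

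The termination of Step 1, asserted in [9, Lemma 2(b)], can fail as well.

**Proposition 1.** *In Example 3, let $\beta_\nu=\beta>0$, $\gamma_\nu=\gamma>1$ and $\sigma_\nu=1/\gamma$. Start from $x^0=(-1,-1)$ and $\lambda^0=0$. Then iteration (5) is unbounded, and Step 1 of Algorithm 1 fails to terminate at some $k$.*

*Proof.* See Appendix B.3.

### 4.2 Key Properties of the Iteration

Let $F=(\nabla_{x^\nu}\theta_\nu)_{\nu=1}^N$ be the pseudo-gradient of the game.

**Assumption 4.**

(i) The constraints of all players form one list $g=(g_1,\dots,g_m)$ of functions convex on $X$. Each $g_i$ is a constraint of every player on whose strategy it depends.

(ii) For some $\kappa>0$, we have $(F(x)-F(y))^T(x-y)\ge\kappa\|x-y\|^2$ on $X$.

(iii) There is a KKT pair $(x^*,\lambda^*)$ in which all players holding $g_i$ give it the same multiplier $\lambda^*_i$.

Part (i) covers private constraints and constraints shared by any group of players. Example 1 has shared constraints and a monotone $F$, but violates (ii). Example 3 satisfies (ii) and (iii), but violates (i). So neither (i) nor (ii) can simply be dropped.

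Let the players use a common $\beta$ and a common initial multiplier for each $g_i$. All copies of a multiplier then agree throughout (5). We may therefore regard $\lambda^k$ as one vector in $\mathbb R^m_+$, and the $G^\nu$ as the blocks of

$$G(x,\lambda)=F(x)+\nabla g(x)\lambda.$$

Let $L_F$, $L_g$ and $M$ be Lipschitz constants of $F$, $g$ and $\nabla g$ on $X$. Put $\Gamma=\operatorname{diag}(\gamma_\nu I_{n_\nu})$ and $\|v\|_\Gamma^2=v^T\Gamma v$. Let $\Lambda\subseteq\mathbb R^m_+$ be the closed set of $\eta$ for which $(x^*,\eta)$ is a KKT pair, and define

$$V_k(\eta)=\|x^k-x^*\|_\Gamma^2+\beta\|\lambda^k-\eta\|^2,\qquad R=\|\lambda^*\|+\sqrt{V_0(\lambda^*)/\beta}.$$

In place of (6) we require

$$
c:=\kappa-L_g^2/\beta>0,\qquad \min_\nu\gamma_\nu\ge L_F^2/\kappa+MR. \tag{8}
$$

Fix $\beta>L_g^2/\kappa$ and a starting point. Then (8) holds for every sufficiently large common value $\gamma_\nu=\gamma$, because $R=O(\sqrt\gamma)$. For affine constraints $M=0$, and (8) does not depend on the starting point.

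**Lemma 3 (Decrease of the distance).** *Under Assumptions 1, 2 and 4 and condition (8), iteration (5) satisfies $\|\lambda^k\|\le R$ and*

$$
V_{k+1}(\eta)\le V_k(\eta)-c\|x^{k+1}-x^*\|^2\qquad\text{for all }k\ge0,\ \eta\in\Lambda. \tag{9}
$$

*Proof.* See Appendix C.1.

**Lemma 4** (Hoffman [7]). *If $Y=\{y\ge0:Ay=b\}$ is nonempty, there is $H$ such that $\operatorname{dist}(y,Y)\le H\|Ay-b\|$ for all $y\ge0$.*

*Proof.* See Appendix C.2.

### 4.3 Main Convergence Results

The first result applies to general games, at the price of a hypothesis on the multipliers.

**Theorem 3 (Subsequence Convergence).** *Under Assumptions 1–3, consider an infinite run of Algorithm 1 with $\gamma_\nu>L_\nu$. Suppose that $\lambda^k$ is bounded and $\sum_k\|\lambda^{k+1}-\lambda^k\|^2<\infty$. Then $x^k$ is bounded, $\sum_k\|d^k\|^2<\infty$, and every limit point of $w^k$ is a saddle point.*

*Proof.* See Appendix D.1.

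By Theorem 1, bounded multipliers alone do not suffice. By Theorem 2, the conclusion cannot be strengthened to convergence, even for semialgebraic data. The second result assumes nothing about the iterates.

**Theorem 4 (Global Convergence).** *Suppose that Assumptions 1, 2 and 4 hold, that the players use a common $\beta$ and common initial multipliers, and that (8) holds. Then the sequence $(x^k,0,\lambda^k,\lambda^k)$ generated by (5) has finite length and converges R-linearly to a saddle point $(x^*,0,\bar\lambda,\bar\lambda)$. In particular, this holds for every infinite run of Algorithm 1 with $\sigma_\nu=1/\gamma_\nu$.*

*Proof.* See Appendix D.2.

## 5 Conclusions

The convergence theorem of [9] fails for two independent reasons. Multiplier increments are not controlled by primal increments, and a player's own gradient need not satisfy a KŁ inequality. Its conclusion does hold for iteration (5) on strongly monotone games with shared convex constraints. There it follows from one distance estimate and Hoffman's bound, with no need for coercivity, the KŁ property, the descent test, or a bounded multiplier set. We do not obtain an unconditional convergence theorem for non-shared constraints, and Proposition 1 shows that strong monotonicity alone cannot provide one for this method.

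## References

[1] P.-A. Absil, R. Mahony and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.* 16 (2005), 531–547.

[2] S. A. Alghunaim and A. H. Sayed. Linear convergence of primal-dual gradient methods and their performance in distributed optimization. arXiv:1904.01196.

[3] K. J. Arrow, L. Hurwicz and H. Uzawa. *Studies in Linear and Non-Linear Programming.* Stanford University Press, 1958.

[4] J. P. Bailey, G. Gidel and G. Piliouras. Finite regret and cycles with fixed step-size via alternating gradient descent-ascent. arXiv:1907.04392.

[5] J. Bolte, S. Sabach and M. Teboulle. Proximal alternating linearized minimization for nonconvex and nonsmooth problems. *Math. Program.* 146 (2014), 459–494.

[6] B. He, Y. You and X. Yuan. On the convergence of primal-dual hybrid gradient algorithm. *SIAM J. Imaging Sci.* 7 (2014), 2526–2537.

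[7] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards* 49 (1952), 263–265.

[8] M. I. Jordan, T. Lin and M. Zampetakis. First-order algorithms for nonlinear generalized Nash equilibrium problems. *J. Mach. Learn. Res.* 24(38) (2023), 1–46.

[9] J. G. Kim. Equilibrium computation of generalized Nash games: A new Lagrangian-based approach. arXiv:2106.00109, 2021.

[10] K. Kurdyka. On gradients of functions definable in o-minimal structures. *Ann. Inst. Fourier* 48 (1998), 769–783.

[11] W. Li, L. Pavel, P. J. Antsaklis and H. Lin. On the convergence of discrete-time primal-dual algorithm for distributed GNE seeking. arXiv:2611.34757, 2026.

[12] Z.-Q. Luo and P. Tseng. Error bounds and convergence analysis of feasible descent methods: A general approach. *Ann. Oper. Res.* 46 (1993), 157–178.

[13] M. Meng and X. Li. Aug-PDG: Linear convergence of convex optimization with inequality constraints. arXiv:2011.08569.

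[14] J. B. Rosen. Existence and uniqueness of equilibrium points for concave $n$-person games. *Econometrica* 33 (1965), 520–534.

# Appendix

## A Proofs of the Lemmas in Sections 2 and 3

### A.1 Proof of Lemma 1

By complementarity, $\mathcal L^\nu=\theta_\nu(x)$ at $(x,0,\lambda,\lambda)$. Replacing the multipliers by $\lambda'\ge0$ and $\mu'$ gives

$$\theta_\nu(x)+(\lambda')^Tg^\nu(x)-\tfrac{\beta_\nu}2\|\lambda'-\mu'\|^2\le\theta_\nu(x).$$

By convexity and stationarity, $L^\nu((y,x^{-\nu}),\lambda^\nu)\ge\theta_\nu(x)$ for all $y\in\mathcal X_\nu$. Changing $z^\nu$ only adds $\frac{\alpha_\nu}2\|z^\nu\|^2$, so we have a saddle point. For feasible $y$, the same inequality gives $\theta_\nu(y,x^{-\nu})\ge\theta_\nu(x)$. ∎

### A.2 Proof of Lemma 2

The map $T_k$ is a contraction with factor $\tau=\max_\nu|1-\sigma_\nu\gamma_\nu|<1$. Its fixed point $\hat x^k$ has blocks $P_{\mathcal X_\nu}[x^{\nu,k}-G^\nu(x^k,\lambda^k)/\gamma_\nu]$. Hence $\|x^{k+1}-\hat x^k\|\le\tau\|x^k-\hat x^k\|$, and so

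$$(1-\tau)\|x^k-\hat x^k\|\le\|d^k\|\to0.$$

Passing to the limit along a convergent subsequence, here and in Step 3, gives (3). ∎

## B Proofs of the Results in Section 4.1

### B.1 Proof of Theorem 1

**(a)** Put $c_k=\cos k\omega$. Then $c_0=1$, $c_{\pm1}=\frac78$ and $c_{k+1}=\frac74c_k-c_{k-1}$. The numbers $a_k=2\cdot4^kc_k$ satisfy

$$a_0=2,\qquad a_1=7,\qquad a_{k+1}=7a_k-16a_{k-1}.$$

They are odd integers for $k\ge1$, so $c_k\ne0$ for all $k\ge0$.

Since $\sin(\omega/2)=\frac14$, we have

$$S_k:=1+c_k-c_{k-1}=1-\tfrac12\sin\big((k-\tfrac12)\omega\big)\ge\tfrac12.$$

Formula (7) says that $x^{\nu,k}=S_k/N$ and $\lambda^{\nu,k}=1-c_k$. This holds for $k=0$.

Suppose that it holds for $k$. Every partial derivative of $L^\nu(\cdot,\lambda^{\nu,k})$ equals $1-\lambda^{\nu,k}=c_k$. Each coordinate of the first inner iterate is therefore

$$\big[S_k-c_k/4\big]^+/N=S_{k+1}/N.$$

Its residual is zero, and for every player the left side of (4) equals

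$$-\frac{c_k^2}4+\frac{c_k^2}8<0.$$

The iterate is accepted. Step 3 then gives

$$\lambda^{\nu,k+1}=[\,1-c_k+1-S_{k+1}\,]^+=1-c_{k+1},$$

which completes the induction.

As $0<\omega<\pi/3$, the angles $(k-\frac12)\omega$ enter each of $[\pi/6,5\pi/6]$ and $[7\pi/6,11\pi/6]$ modulo $2\pi$ infinitely often. Thus $S_k\le\frac34$ infinitely often and $S_k\ge\frac54$ infinitely often. The bounded sequence $x^k$ therefore does not converge, and $w^k$ has a limit point at which $g^\nu\ge\frac14$ and $z=0$. There $\mathcal L^\nu\to\infty$ as $\lambda^\nu=\mu^\nu\to\infty$, so that point is not a saddle point.

**(b)** Suppose that an infinite run converges. By Lemma 2 its limit is the unique KKT pair $(1,1)$. Put $p_k=x^k-1$ and $q_k=\lambda^k-1$. We have $q_k\ne0$ for all $k$, since otherwise every inner iterate equals $x^k$ and (4) never holds.

For large $k$, the first inner iterate is $x^k+\sigma q_k$. Its residual is at most $\sigma|q_k|\le\varepsilon$, and the left side of (4) is $-\sigma(1-\sigma\gamma/2)q_k^2<0$. It is accepted, and the projection in Step 3 is inactive. Hence, for large $k$,

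$$p_{k+1}=p_k+\sigma q_k,\qquad q_{k+1}=q_k-p_{k+1}/\beta.$$

Let $Q(p,q)=p^2/\sigma+pq+\beta q^2$. Substitution gives

$$Q(p_{k+1},q_{k+1})=p_kp_{k+1}/\sigma+\beta q_k^2=Q(p_k,q_k).$$

By (6), $\sigma<2/\gamma\le2\beta/3<4\beta$, so $Q$ is positive definite. Thus $Q(p_k,q_k)$ is eventually a positive constant, which contradicts $(p_k,q_k)\to0$. ∎

### B.2 Proof of Theorem 2

Put $t=1/\gamma\le\frac12$ and $\zeta=a+ib$. The multipliers stay zero because $g^\nu\equiv-1$. Without projections, (5) preserves $r=s$ and reads

$$r_{k+1}=r_k(1-tr_k),\qquad\zeta_{k+1}=(1+itr_k)\zeta_k.$$

The sequence $r_k$ is positive and decreases from $1$ to $0$. Telescoping gives $t\sum r_k^2=1$, while $\prod(1-tr_k)=0$ gives $\sum r_k=\infty$. Consequently $|\zeta_k|$ increases and

$$\tfrac14\le|\zeta_k|^2=\tfrac14\prod_{j<k}(1+t^2r_j^2)\le\tfrac14e^{t}<\tfrac12.$$

The iterates stay in $X$, so the projections indeed have no effect.

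We check (4). In the coordinates $(a,r,b,s)$, at a point with $s=r$, the step is $d=tr(-b,-r,a,-r)$, and

$$\nabla\theta_1=(rb,\ r^2,\ ra,\ 1+ab),\qquad\nabla\theta_2=(-rb,\ 1-ab,\ -ra,\ r^2).$$

With the upper sign for player 1, the left side of (4) is

$$-tr^2\Big(1\pm(ab+b^2-a^2)-\tfrac12|\zeta|^2\Big)\le-tr^2\big(1-2|\zeta|^2\big)<0.$$

Every step is therefore accepted.

Finally, $|\zeta_k|$ tends to some $\rho\ge\frac12$. The argument of $\zeta_k$ increases by the amounts $\arctan(tr_k)$, which tend to zero and have infinite sum. So the limit points are exactly the points with $|\zeta|=\rho$ and $r=s=0$. ∎

Compactness of $X$ is inessential here. One can give player 1 a further variable $y\in\mathbb R$, add $y^2$ to both objectives, and start from $y=0$.

### B.3 Proof of Proposition 1

Put $t=1/\gamma\in(0,1)$. By symmetry, (5) has $x^k=-y_k(1,1)$ and $\lambda^{\nu,k}=\eta_k$, where $y_0=1$, $\eta_0=0$ and

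$$y_{k+1}=(1-t)y_k+t\eta_k,\qquad\eta_{k+1}=[\eta_k+y_{k+1}/\beta]^+.$$

Let $\delta=\min(y_1,\eta_1)>0$. By induction, $y_k\ge\delta$ and $\eta_{k+1}\ge\eta_k+\delta/\beta$ for $k\ge1$. Hence $\eta_k\to\infty$ and $y_{k+1}\ge t\eta_k\to\infty$.

The left side of (4) equals $(y_{k+1}-y_k)(y_k+2\eta_k)$. Since $y_k\to\infty$, it is nonnegative for some $k$. At the first such $k$, Step 1 never ends. ∎

## C Proofs of the Key Properties in Section 4.2

### C.1 Proof of Lemma 3

Clearly $\|\lambda^0\|\le R$. Suppose that $\|\lambda^k\|\le R$ and that (9) holds at all earlier indices. Write

$$x=x^k,\quad\lambda=\lambda^k,\quad d=d^k,\quad e=x^k-x^*,\quad e^+=e+d,\quad h=g(x^{k+1})-g(x^*).$$

The projection in (5) gives $(G(x,\lambda)+\Gamma d)^Te^+\le0$. For $\eta\in\Lambda$, the KKT conditions give $G(x^*,\eta)^Te^+\ge0$. Subtracting,

$$d^T\Gamma e^++(F(x)-F(x^*))^Te^++(\nabla g(x)\lambda)^Te^+-(\nabla g(x^*)\eta)^Te^+\le0.$$

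Twice these four terms satisfy

$$
\begin{aligned}
2d^T\Gamma e^+&=\|e^+\|_\Gamma^2-\|e\|_\Gamma^2+\|d\|_\Gamma^2,\\
2(F(x)-F(x^*))^Te^+&\ge2\kappa\|e^+\|^2-2L_F\|d\|\|e^+\|\ \ge\ \kappa\|e^+\|^2-(L_F^2/\kappa)\|d\|^2,\\
2(\nabla g(x)\lambda)^T(e+d)&\ge2\lambda^Th-MR\|d\|^2,\\
-2(\nabla g(x^*)\eta)^Te^+&\ge-2\eta^Th.
\end{aligned}
$$

The third line uses the convexity of $\lambda^Tg$ for the part in $e$, and its $MR$-Lipschitz gradient for the part in $d$. The fourth uses the convexity of $\eta^Tg$. By (8), the terms quadratic in $d$ have a nonnegative sum, so

$$\|e^+\|_\Gamma^2\le\|e\|_\Gamma^2-\kappa\|e^+\|^2-2(\lambda-\eta)^Th.$$

Since $\eta=[\eta+g(x^*)/\beta]^+$ and $[\cdot]^+$ is nonexpansive,

$$\beta\|\lambda^{k+1}-\eta\|^2\le\beta\|\lambda-\eta+h/\beta\|^2\le\beta\|\lambda-\eta\|^2+2(\lambda-\eta)^Th+(L_g^2/\beta)\|e^+\|^2.$$

Adding the last two displays gives (9). Taking $\eta=\lambda^*$ yields $V_{k+1}(\lambda^*)\le V_0(\lambda^*)$, and hence $\|\lambda^{k+1}\|\le R$. ∎

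### C.2 Proof of Lemma 4

Let $y\ge0$ lie outside $Y$, let $\bar y$ be its nearest point in $Y$, and put $v=y-\bar y$. Let $K$ be the closed cone of vectors $u$ with $u_iv_i\ge0$ for all $i$, and $u_i=0$ whenever $v_i=0$.

Suppose that a nonzero $u\in K$ had $Au=0$. For small $\delta>0$, the point $\bar y+\delta u$ would lie coordinatewise between $\bar y$ and $y$. It would then belong to $Y$ and be nearer to $y$, which is impossible.

By compactness of the unit sphere, there is thus a constant $H_K$ with $\|u\|\le H_K\|Au\|$ on $K$. Apply this to $u=v$. There are only finitely many possible cones $K$, so we may take $H$ to be the largest $H_K$. ∎

## D Proofs of the Main Convergence Results in Section 4.3

### D.1 Proof of Theorem 3

Fix a player and omit the index $\nu$ from $\theta,g,\lambda,\beta$. Put $\delta^k=\lambda^{k+1}-\lambda^k$ and $\ell_k=L^\nu(x^k,\lambda^k)$. By Step 3,

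$$\lambda_i^{k+1}>0\quad\Longrightarrow\quad g_i(x^{k+1})=\beta\delta_i^k. \tag{10}$$

Let $k\ge1$. If $\delta^k_i\ne0$, then $\lambda_i^{k+1}>0$ or $\lambda_i^k>0$. In either case (10) gives

$$|g_i(x^{k+1})|\le\beta|\delta_i^k|+\beta|\delta_i^{k-1}|+|g_i(x^{k+1})-g_i(x^k)|.$$

Set $\rho=(\gamma_\nu-L_\nu)/4>0$. The test (4) and the Lipschitz continuity of $\nabla_xL^\nu$ give $L^\nu(x^{k+1},\lambda^k)\le\ell_k-2\rho\|d^k\|^2$. Adding $(\delta^k)^Tg(x^{k+1})$ and using Young's inequality, we obtain a constant $C$ with

$$
\begin{aligned}
\ell_{k+1}&\le\ell_k-2\rho\|d^k\|^2+\|\delta^k\|\big(\beta\|\delta^k\|+\beta\|\delta^{k-1}\|+L_{g^\nu}\|d^k\|\big)\\
&\le\ell_k-\rho\|d^k\|^2+C\big(\|\delta^k\|^2+\|\delta^{k-1}\|^2\big).
\end{aligned}
$$

The last term is summable, so $\ell_k$ is bounded above. By (10), the difference $\ell_k-\theta(x^k)=\beta(\lambda^k)^T\delta^{k-1}$ is bounded. Coercivity now shows that $x^k$ is bounded, and hence $\ell_k$ is bounded below. Summing the last display gives $\sum\|d^k\|^2<\infty$. Lemmas 2 and 1 finish the proof. ∎

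### D.2 Proof of Theorem 4

Put $e^k=x^k-x^*$ and $W_k=\min_{\eta\in\Lambda}V_k(\eta)$. By Lemma 3,

$$W_{k+1}\le W_k-c\|e^{k+1}\|^2, \tag{11}$$

so $e^k\to0$. Let $J=\{i:g_i(x^*)=0\}$. Two facts hold for all large $k$.

- For $i\notin J$ we have $\lambda_i^k=0$, because $g_i(x^k)$ eventually stays below a negative constant.
- We have $\mathcal N_X(x^{k+1})\subseteq\mathcal N_X(x^*)$, because a bound of the box that is inactive at $x^*$ is inactive nearby.

Write $\mathcal N_X(x^*)=\{Bv:v\ge0\}$, where the columns of $B$ are the outward normals of the active bounds. Then $\Lambda$ consists of the vectors $\eta\ge0$ supported in $J$ for which

$$F(x^*)+\nabla g(x^*)\eta+Bv=0\quad\text{for some }v\ge0. \tag{12}$$

By (5), $-G(x^k,\lambda^k)-\Gamma d^k\in\mathcal N_X(x^{k+1})$. For large $k$, this vector therefore equals $Bv^k$ for some $v^k\ge0$. At $(\eta,v)=(\lambda^k,v^k)$, the left side of (12) has norm

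$$\|G(x^*,\lambda^k)-G(x^k,\lambda^k)-\Gamma d^k\|\le(L_F+MR)\|e^k\|+\|\Gamma\|\,\|e^{k+1}-e^k\|.$$

Lemma 4, applied to (12) in the variables $(\eta_J,v)$, bounds $\operatorname{dist}(\lambda^k,\Lambda)$ by a fixed multiple of this quantity. Together with (11), this gives a constant $C>0$ such that, for large $k$,

$$W_{k+1}\le W_k\le C\big(\|e^k\|^2+\|e^{k+1}\|^2\big)\le\frac Cc\,(W_{k-1}-W_{k+1}).$$

Thus $W_{k+1}\le\frac C{C+c}W_{k-1}$, and $e^k\to0$ geometrically.

For large $k$, only the multipliers indexed by $J$ move, and $g_i(x^*)=0$ for those indices. Hence

$$\|d^k\|\le\|e^k\|+\|e^{k+1}\|,\qquad\|\lambda^{k+1}-\lambda^k\|\le(L_g/\beta)\|e^{k+1}\|.$$

The steps decay geometrically, so the sequence has finite length and converges R-linearly to some $(x^*,\bar\lambda)$. Passing to the limit in (5) gives (3). By Lemma 1, $(x^*,0,\bar\lambda,\bar\lambda)$ is a saddle point. ∎
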